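# Convex Poincaré Inequalities and One-Dimensional Marginals: A Transition in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Gouic and Tournus proved that convex $(q',p')$-Poincaré inequalities are equivalent to weak transport-divergence inequalities. We determine how far these inequalities can be reduced to the real line, in the range $1\le q'\le p'<\infty$. In the plane, the best constant is within a universal factor of the worst constant of a one-dimensional marginal. In every dimension $d\ge3$, we construct a probability measure that fails all convex $(q',q')$-Poincaré inequalities, although its projections onto proper subspaces satisfy each of them with a common constant. For $q'<p'$ and $d\ge3$, the worst-case loss between the one-dimensional marginals and the measure is, up to universal factors,
$$1+\frac d{q'}\log\Big(1+\sqrt{r/d}\Big),\qquad \frac1r=\frac1{q'}-\frac1{p'}.$$

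## 1. Introduction

Restricting the Poincaré inequality to convex functions removes its sensitivity to holes in the support. The restricted inequality still governs dimension-free concentration for convex sets [GRS], and it has transport formulations on the line [FMNW, GRSST] and in $\mathbb R^d$ [AS].

Le Gouic and Tournus [LT] extended this correspondence to a two-parameter family of inequalities. They present the convex inequalities as conditions on the behavior of the measure at infinity, and they study the role of the exponents in dimension one. This suggests that the convex inequalities might be checked one direction at a time. We show exactly how far this is true when $q'\le p'$.

### 1.1 Convex $(q',p')$-Poincaré inequalities

We write $(a,b)$ for the pair $(q',p')$. Unless stated otherwise,
$$1\le a\le b<\infty,\qquad \frac1r=\frac1a-\frac1b,$$
so that $a<r\le\infty$. The letters $c,C$ denote positive universal constants, and $\|\cdot\|_s$ is the norm of $L^s(\mu)$. For a convex $f:\mathbb R^d\to\mathbb R$, set
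$$|\nabla f|(x)=\sup_{y\ne x}\frac{(f(x)-f(y))_+}{|x-y|}.$$
This is the smallest norm of a subgradient of $f$ at $x$.

**Definition.** For $\mu\in\mathcal P(\mathbb R^d)$, let $D_{a,b}(\mu)\in[0,\infty]$ be the least $D$ such that
$$\inf_{m\in\mathbb R}\|f-m\|_a\le D\,\|\nabla f\|_b$$
for every convex $f$ with $\|\nabla f\|_b<\infty$.

The Lipschitz regularizations $\inf_y\{f(y)+\lambda|\cdot-y|\}$ and the Moreau envelopes of $f$ converge pointwise to $f$ and do not increase $|\nabla f|$. By Fatou's lemma, it therefore suffices to test convex functions that are Lipschitz and $C^1$. In particular, if $\mu$ has a finite moment of order $q'$, then $1/D_{q',p'}(\mu)$ is the constant $C^{cP}_{q',p'}$ of [LT].

### 1.2 One-dimensional marginals

For $|u|=1$, let $\mu_u$ be the image of $\mu$ under $\langle u,\cdot\rangle$. Clearly $D_{a,b}(\mu_u)\le D_{a,b}(\mu)$. By scaling, the best constant in the opposite direction is
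$$\Lambda_d(a,b)=\sup\big\{D_{a,b}(\mu):\ \mu\in\mathcal P(\mathbb R^d),\ D_{a,b}(\mu_u)\le1\text{ for all }|u|=1\big\}\ge1 .$$

On the line, Bobkov and Götze [BG] characterized the convex Poincaré inequality in terms of the distribution function. Adamczak and Strzelecki [AS, Remark 1.6] asked for a similar characterization in higher dimension. Applying the criterion of [BG] uniformly in all directions works precisely when $\Lambda_d(2,2)<\infty$.

The analogous reduction for the convex order fails already in the plane, as Pinelis showed [Pi]; see also [Gu]. We know of no earlier result on $\Lambda_d$.

### 1.3 Weak transport-divergence inequalities

Let $p,q\in(1,\infty)$ have conjugate exponents $p',q'$. Set $\overline{\mathcal T}_p(\nu|\mu)=\inf\mathbb E|X-\mathbb E(Y|X)|^p$, the infimum being over couplings of $X\sim\mu$ and $Y\sim\nu$. Let $\overline C_{p,q}(\mu)$ be the largest $\kappa$ such that
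$$\kappa\,\overline{\mathcal T}_p(\nu|\mu)^{1/p}\le\|d\nu/d\mu-1\|_q\qquad\text{for all }\nu\ll\mu\text{ in }\mathcal P_p(\mathbb R^d).$$
It is proved in [LT, Section 3] that
$$\overline C_{p,q}\le C^{cP}_{q',p'}\le p\,\overline C_{p,q}.\tag{1}$$
We use (1) only in Corollary 4.

### 1.4 Main results

**Theorem 1 (Counterexample).** *Let $d\ge3$.*

1. *There is $\mu\in\mathcal P(\mathbb R^d)$ such that, for every $1\le a<\infty$, we have $D_{a,a}(\mu)=\infty$, while $D_{a,a}(P_\#\mu)\le12a$ for every orthogonal projection $P$ onto a proper subspace.*
2. *There is an absolutely continuous $\tilde\mu\in\mathcal P(\mathbb R^d)$ such that, for every $1\le a<\infty$, we have $D_{a,a}(\tilde\mu)=\infty$, while every one-dimensional marginal satisfies*
$$\|f-f(0)\|_{L^a(\tilde\mu_u)}\le C_d\,a\,\|f'\|_{L^a(\tilde\mu_u)}$$
*for all locally Lipschitz $f$, convex or not. Here $C_d$ depends only on $d$.*

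*Both measures have finite moments of all orders.*

**Theorem 2 (Sharp loss).** *For all $1\le a\le b<\infty$, we have $\Lambda_2(a,b)\le C$. For $d\ge3$,*
$$c\,\Phi\le\Lambda_d(a,b)\le C\,\Phi,\qquad \Phi=1+\frac da\log\Big(1+\sqrt{r/d}\Big),$$
*where $\Phi=\infty$ if $a=b$.*

For example, $\Lambda_3(2,b)$ has order $\log\frac1{b-2}$ as $b\downarrow2$. For $d\ge r$, the loss has order $\sqrt{rd}/a$.

In the plane, we obtain a criterion of Bobkov–Götze type. For a set $S$, write $S_h=\{x:\operatorname{dist}(x,S)\le h\}$ and $S_h^c=\mathbb R^d\setminus S_h$.

**Corollary 3.** *For $\mu\in\mathcal P(\mathbb R^2)$, let $h(\mu)$ be the infimum of the $h>0$ such that $\mu(H_h^c)\le\frac12\mu(H^c)$ for every closed half-plane $H$ with $\mu(H)\ge\frac12$. Then $c\,h(\mu)\le D_{2,2}(\mu)\le C\,h(\mu)$.*

Combining Theorems 1 and 2 with (1) gives the transport version.

**Corollary 4.** *Let $1<p\le q<\infty$. Let $\mu\in\mathcal P(\mathbb R^d)$ have finite moments of orders $p$ and $q'$, and assume $\inf_u\overline C_{p,q}(\mu_u)>0$. If $d\le2$ or $p<q$, then $\overline C_{p,q}(\mu)>0$. If $d\ge3$ and $p=q$, this conclusion can fail.*

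Section 2 collects preliminary estimates. Section 3 proves Theorem 1 and the lower bounds in Theorem 2. Section 4 proves the upper bounds and Corollary 3.

## 2. Convex Poincaré inequalities and distances to convex sets

Let $K$ be a nonempty closed convex set. Denote by $U_{a,b}(\mu,K)$ the best constant in $\|f\|_a\le U\|\nabla f\|_b$ over convex $f\ge0$ that vanish on $K$. Again it suffices to test Lipschitz functions.

For such $f$ and any $m\in\mathbb R$, we have $|m|\,\mu(K)^{1/a}\le\|f-m\|_a$. Also $|\nabla\operatorname{dist}(\cdot,K)|\le\mathbf 1_{K^c}$. Hence, if $0<\mu(K)<1$ and $h>0$,
$$h\,\frac{\mu(\operatorname{dist}(\cdot,K)\ge h)^{1/a}}{\mu(K^c)^{1/b}}\le U_{a,b}(\mu,K)\le\Big(1+\frac1{\mu(K)}\Big)D_{a,b}(\mu).\tag{2}$$
The second inequality also holds when $\mu(K)=1$.

We shall also use that, for convex $f$ with $\{f\le t\}\ne\emptyset$,
$$f(x)-t\le|\nabla f|(x)\operatorname{dist}(x,\{f\le t\}).\tag{3}$$

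Exponents are usually raised by testing powers of $f$; see [Mi, Proposition 2.5] and [AS, Proposition 2.2]. We need to lower them as well, so we integrate over level sets instead.

**Lemma 5.**

1. *Let $1\le a_0\le b_0<\infty$ satisfy $1/a_0-1/b_0=1/a-1/b$, where $b=\infty$ is allowed. Then $U_{a,b}(\mu,K)\le(1+a/b_0)\,U_{a_0,b_0}(\mu,K)$.*
2. *If $\int\operatorname{dist}(\cdot,S)\,d\mu\le\kappa\,\mu(S^c)$ for every closed convex $S\supset K$, then $U_{a,a}(\mu,K)\le(1+a)\kappa$.*

*Proof.* Let $f\ge0$ be convex and vanish on $K$. Put $\beta=a/b_0$, $f_T=\min(f,T)$ and
$$F=\int_0^T\operatorname{dist}(\cdot,\{f\le t\})\,\beta t^{\beta-1}\,dt .$$
Then $F$ is convex and nonnegative, vanishes on $K$, and satisfies $|\nabla F|\le f_T^\beta$. Therefore
$$\|F\|_{a_0}\le U_{a_0,b_0}(\mu,K)\,\|f_T\|_a^\beta.$$
Integrating (3) gives $f_T^{\beta+1}\le(\beta+1)F\,|\nabla f|$. Since $(\beta+1)/a=1/a_0+1/b$, Hölder's inequality yields
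$$\|f_T\|_a^{\beta+1}\le(\beta+1)\|F\|_{a_0}\|\nabla f\|_b .$$
Combine the two bounds and let $T\to\infty$ to obtain part 1.

For part 2, take $a_0=b_0=1$ and $b=a$. The hypothesis and Fubini's theorem give $\|F\|_1\le\kappa\|f_T\|_a^a$, and we conclude in the same way. ∎

For $X\sim\mu$, set $M_s=\inf_z(\mathbb E|X-z|^s)^{1/s}$.

**Lemma 6.**

1. *$D_{a,b}(\mu)\le\sup\{U_{a,b}(\mu,K):\mu(K)\ge\frac12\}+30M_a$.*
2. *If $a<b$, then $D_{a,b}(\mu)\le34M_r$.*
3. *If $a<b$ and $D_{a,b}(\mu_u)\le1$ for all $u$, then*
$$M_a\le C\sqrt{1+d/a},\qquad M_r\le C\,\frac ra\sqrt{1+d/r}.$$

*Proof.* 1. Let $m$ be a median of $f$. The function $(f-m)_+$ is controlled by $U_{a,b}(\mu,\{f\le m\})$. For $(m-f)_+$ we follow [AS, Lemma 2.4]. Fix $z$. By Markov's inequality, there is a point $y$ with
$$f(y)\ge m,\qquad|\nabla f|(y)\le5\|\nabla f\|_b,\qquad|y-z|\le5\||X-z|\|_a.$$
Then $(m-f(x))_+\le|\nabla f|(y)\,|x-y|$. Take $L^a$ norms and optimize over $z$.

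2. If $\mu(K)\ge\frac12$, then $K$ contains a point within distance $3\||X-z|\|_r$ of $z$. Thus $\|\operatorname{dist}(\cdot,K)\|_r\le4M_r$. By (3) and Hölder's inequality, $U_{a,b}(\mu,K)\le4M_r$. Now use part 1 and $M_a\le M_r$.

3. Let $Y=\langle u,X\rangle$ have median $m$. Clearly $\|Y-\mathbb EY\|_a\le2$. Use (2), and apply Lemma 5 to pass from $(a,b)$ to $(r,\infty)$. This gives $\|(Y-m)_\pm\|_r\le3(1+r/b)=3r/a$, so $\|Y-\mathbb EY\|_r\le12r/a$.

For a standard Gaussian vector $G$ independent of $X$,
$$\mathbb E|G_1|^s\;\mathbb E|X-\mathbb EX|^s=\mathbb E|\langle G,X-\mathbb EX\rangle|^s\le\mathbb E|G|^s\sup_u\|\langle u,X-\mathbb EX\rangle\|_s^s .$$
Finally, $(\mathbb E|G|^s/\mathbb E|G_1|^s)^{1/s}\le C\sqrt{1+d/s}$ for $s\ge1$. ∎

**Remark.** For $a<b$, the inequality therefore holds exactly when the moment of order $r$ is finite. In particular, the endpoint $\beta=r+1$ must be excluded from the statement on the densities $x^{-\beta}$ in [LT, Section 4].

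We also need the classical Hardy inequality. Suppose a probability density $g$ on $\mathbb R$ satisfies
$$\int_t^\infty g\le H\,g(t),\qquad\int_{-\infty}^{-t}g\le H\,g(-t)\qquad(t\ge0).\tag{4}$$
Then every locally Lipschitz $f$ satisfies
$$\|f-f(0)\|_{L^a(g)}\le aH\|f'\|_{L^a(g)}.\tag{5}$$
Indeed, for $\phi=\min(|f-f(0)|,T)$, Fubini's theorem gives $\int\phi^ag\le aH\int\phi^{a-1}|f'|\,g$. Apply Hölder's inequality and let $T\to\infty$.

## 3. Marginals do not imply convex Poincaré in dimension three and higher

Let $\mathcal S_k$ be the class of sets $P^{-1}(S')$, where $P$ is an orthogonal projection of rank $k$ and $S'\ni0$ is a closed convex subset of its range. This class increases with $k$ and is stable under $S\mapsto S_1$. We say that $\mu$ *halves on* $\mathcal S_k$ if
$$\mu(S_1^c)\le\tfrac12\mu(S^c)\qquad\text{for all }S\in\mathcal S_k.$$
This property is preserved by mixtures.

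**Lemma 7.** *If $\mu(\{0\})\ge\frac12$ and $\mu$ halves on $\mathcal S_k$, then $D_{a,b}(P_\#\mu)\le12a$ for every orthogonal projection $P$ of rank at most $k$.*

*Proof.* It suffices to treat $b=a$. For $S\in\mathcal S_k$,
$$\int\operatorname{dist}(\cdot,S)\,d\mu\le\sum_{j\ge0}\mu(S_j^c)\le2\mu(S^c).$$
Lemma 5 gives $U_{a,a}(P_\#\mu,\{0\})\le4a$.

Let $f$ be convex on the range of $P$ with $f(0)=0$, and take norms with respect to $P_\#\mu$. Then $\|f_+\|_a\le4a\|\nabla f\|_a$. Let $v$ be the smallest subgradient of $f$ at $0$. The atom at $0$ gives $|v|\le2\|\nabla f\|_a$. Since $f_-\le\langle-v,\cdot\rangle_+$, we obtain $\|f_-\|_a\le4a|v|\le8a\|\nabla f\|_a$. ∎

### 3.1 A cone and a ring of atoms

We place many light atoms just outside a large cone. Each one is the midpoint of a point of the cone and a common point $y$ above the apex. A projection that separates many of these atoms from a convex set must also separate heavy mass lying inside the cone. If it separates only a few, a small mass near $y$ compensates for them.

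Write $\mathbb R^d=\mathbb R^{d-1}\times\mathbb R$. Fix integers $L\ge1$ and $R\ge2L$, and points $\theta_1,\dots,\theta_N\in S^{d-2}$. Define
$$K=\{(v,s):|v|+s\le R\},\qquad y=(0,R+2L),\qquad z_i=(R\theta_i,0),\qquad x_i=\frac{y+z_i}2 .$$
For $|z|\le2R$, let
$$\rho_z=\sum_{j=0}^{2R}4^j\,\delta_{(1-j/(2R))z}.$$
Consecutive atoms of $\rho_z$ are at distance at most $1$, and the last one is at $0$. Hence
$$\rho_z(S_1^c)\le\tfrac14\rho_z(S^c)\qquad\text{whenever }0\in S.\tag{6}$$

**Proposition 8.** *Let $Z\subset K\cap B(0,2R)$ be a finite set containing all the $z_i$. Let $n\ge1$ be an integer with $N\ge2n\cdot256^L$. Assume:*

$(\ast)$ *every $S\in\mathcal S_k$ that contains $Z$ contains all but at most $n$ of the $x_i$.*

*Put*
$$\sigma=\sum_{i=1}^N\delta_{x_i}+4n\,\rho_y+4N\sum_{z\in Z}\rho_z,\qquad\mu=\frac{\sigma}{\sigma(\mathbb R^d)},\qquad\varepsilon=\frac N{\sigma(\mathbb R^d)} .$$
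*Then $\mu(\{0\})\ge\frac12$, the measure $\mu$ halves on $\mathcal S_k$, and*
$$\mu(K^c)\le2\varepsilon,\qquad\mu\big(\operatorname{dist}(\cdot,K)\ge L/2\big)\ge\varepsilon.\tag{7}$$

*Proof.* Let $\sigma'=\sigma-\sum_i\delta_{x_i}$. It has mass at least $4N$, and at least three quarters of that mass is at $0$. So $\mu(\{0\})\ge3/5$.

Take $S\in\mathcal S_k$, and let $J$ be the number of indices with $x_i\notin S_1$. By (6), halving follows once we show that $4J\le\sigma'(S^c)$. We may assume $J\ge1$.

- If $Z\not\subset S_1$, then $\sigma'(S^c)\ge4N\ge4J$.
- If $Z\subset S_1$, then $J\le n$ by $(\ast)$. Moreover $y\notin S_1$, since otherwise convexity would put every $x_i$ in $S_1$. Hence $\sigma'(S^c)\ge4n\ge4J$.

For $z\in Z$, the measure $\rho_z$ is carried by $K$. The $j$-th atom of $\rho_y$ lies outside $K$ only if $j<4L$. Thus
$$\sigma(K^c)\le N+4n\cdot4^{4L}/3\le2N.$$
Finally, the function $|v|+s$ is $\sqrt2$-Lipschitz and equals $R+L$ at each $x_i$. So $\operatorname{dist}(x_i,K)\ge L/2$. ∎

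### 3.2 Proof of Theorem 1

**One block.** Fix $L$, and take $k=n=d-1$ and $N=2n\cdot256^L$. Choose the $\theta_i$ so that any $d$ of the vectors $(\theta_i,1)\in\mathbb R^d$ are linearly independent. Since $d\ge3$, independent uniform points on $S^{d-2}$ have this property almost surely. Let
$$Q=\{(v,s):|v|+s\le1,\ s\ge0\},\qquad Z=\{z_1,\dots,z_N\}\cup(\mathbb Z^d\cap RQ).$$

We claim that $(\ast)$ holds for all large $R$. Suppose not. Then, along a sequence $R\to\infty$, there is a closed convex set that contains $Z$, is invariant under translation along a unit vector $e_R$, and misses $d$ of the $x_i$. We may assume that the $d$ indices do not depend on $R$.

For each of these indices, separation gives a unit vector $\nu_{i,R}\perp e_R$ such that
$$\langle\nu_{i,R},x_i\rangle\ge\langle\nu_{i,R},z\rangle\qquad(z\in Z).$$
Divide by $R$ and pass to a subsequence with $e_R\to e$ and $\nu_{i,R}\to\nu_i$. Every point of $Q$ is a limit of points of $Z/R$, and $x_i/R\to(\theta_i/2,1/2)$. So $\nu_i$ is an outer normal to $Q$ at this smooth boundary point, which means $\nu_i=(\theta_i,1)/\sqrt2$. We have found $d$ independent vectors orthogonal to the unit vector $e$, a contradiction.

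**Summing the blocks.** For $L=1,2,\dots$, let $\mu_L,K^{(L)},\varepsilon_L$ be given by Proposition 8. The cone contains $B(0,R/2)$. We may therefore take $R$ so large that $K^{(L)}$ contains the supports of $\mu_1,\dots,\mu_{L-1}$.

Choose weights $w_L>0$ of sum $1$ with $w_{L+1}=w_L\varepsilon_L/2$. Then $\sum_{j>L}w_j\le w_L\varepsilon_L$. Set $\mu=\sum_Lw_L\mu_L$.

This measure halves on $\mathcal S_{d-1}$ and has $\mu(\{0\})\ge\frac12$. In particular, it has exponential tails, and Lemma 7 gives the bound on its projections. By (7),
$$\mu\big((K^{(L)})^c\big)\le3w_L\varepsilon_L,\qquad\mu\big(\operatorname{dist}(\cdot,K^{(L)})\ge L/2\big)\ge w_L\varepsilon_L .$$
Inequality (2) now gives $D_{a,a}(\mu)\ge L/18$ for every $L$. This proves part 1.

**Smoothing.** Let $\tilde\mu$ be the convolution of $\mu$ with the uniform law on $B(0,2)$. Apply (2) to the $2$-neighborhood of $K^{(L)}$, with $h=L/2-4$. The preceding estimates again give $D_{a,a}(\tilde\mu)=\infty$.

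The marginal $\tilde\mu_u$ is the law of $Y+V$, where $Y\sim\mu_u$ and $V$ is independent of $Y$. The density $\phi$ of $V$ is even, nonincreasing on $[0,\infty)$, supported in $[-2,2]$, and satisfies $\phi(1)>0$. Thus $\mathbb P(V>s)\le2\phi(s)$ for $s\ge0$.

Let $g(t)=\mathbb E\phi(t-Y)$ be the density of $Y+V$. For $t\ge0$, halving gives
$$\mathbb P(Y>t)\le2\,\mathbb P(t<Y\le t+1)\le2g(t)/\phi(1).$$
Consequently
$$\mathbb P(Y+V>t)\le\mathbb P(Y>t)+2\,\mathbb E\big[\phi(t-Y)\mathbf 1_{Y\le t}\big]\le\big(2/\phi(1)+2\big)g(t).$$
The left tail is treated by replacing $u$ with $-u$. So (4) holds, and (5) proves part 2. ∎

### 3.3 Lower bounds in Theorem 2

Let $d\ge3$. The case $a=b$ follows from Theorem 1. Since $\Lambda_d\ge1$, it remains to prove, for finite $r$, that
$$\Lambda_d(a,b)\ge c\,\frac da\log\Big(1+\sqrt{r/d}\Big).\tag{8}$$

**The case $r\ge2d$.** Take
$$R=\lceil r\rceil,\qquad L=\Big\lfloor\frac d{200}\log_2\frac rd\Big\rfloor.$$
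If $L=0$, then (8) follows from $\Lambda_d\ge1$. Assume $L\ge1$. With $x=r/d\ge2$,
$$16L\,2^{60L/d}\le0.08\,d\,x^{0.3}\log_2x\le R.$$
Hence $\eta:=4\sqrt{L/R}\le2^{-30L/d}$.

The unit ball of $\mathbb R^{d-2}$ contains an $\eta$-separated set with at least $\eta^{-(d-2)}\ge2^{10L}$ points. Lifting to a hemisphere does not decrease distances. We thus obtain $N=4\cdot256^L$ points $\theta_i\in S^{d-2}$ at mutual distance at least $\eta$. For $i\ne j$,
$$\Big|\frac{\theta_i+\theta_j}2\Big|\le\sqrt{1-4L/R}\le1-2L/R,\qquad\text{so}\qquad\frac{x_i+x_j}2\in K .$$

Let $Z$ consist of the $z_i$ and these midpoints. A slab containing $Z$ misses at most one $x_i$ on each side. Therefore $(\ast)$ holds with $k=1$ and $n=2$.

Let $\mu$ be the measure of Proposition 8. By Lemma 7, $D_{a,b}(\mu_u)\le12a$ for all $u$. Since $|Z|\le N^2$ and $L\le R$, we have $\varepsilon\ge e^{-CR}$. By (2) and (7),
$$3D_{a,b}(\mu)\ge\frac L2\,\varepsilon^{1/a}(2\varepsilon)^{-1/b}\ge\frac L4\,\varepsilon^{1/r}\ge cL .$$
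Thus $\Lambda_d(a,b)\ge cL/a$, which gives (8).

**The case $r\le2d$.** Let $G$ be a standard Gaussian vector, and let $\xi$ be an independent exponential variable of mean $1$. The law $\mu_0$ of $\sqrt{2\xi}\,G$ has all its marginal densities equal to $e^{-|t|}/2$. Put
$$\varepsilon=e^{-r},\qquad s^2=320r,\qquad\mu=(1-\varepsilon)\mu_0+\varepsilon\,\mathcal N(0,s^2I).$$

Let $g$ be the common marginal density, and let $t\ge0$. The first component contributes at most $g(t)$ to the tail at $t$. For $t\le r$, the second contributes at most $\varepsilon/2\le2g(t)$. For $t\ge r$, the Gaussian tail bound shows that it contributes at most $(s^2/t)g(t)\le320g(t)$. By (5), $D_{a,b}(\mu_u)\le321a$.

Now let $K=B(0,s\sqrt d/4)$. Since $\mathbb Ee^{|G|^2/4}=2^{d/2}$,
$$\mu_0(K^c)\le\mathbb P(\xi>r)+\mathbb P(|G|^2>10d)\le e^{-r}+e^{-2d}\le2\varepsilon .$$
So $\mu(K^c)\le3\varepsilon$ and $\mu(K)\ge(1-\varepsilon)(1-2\varepsilon)\ge1/7$.

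The Paley–Zygmund inequality gives $\mathbb P(|G|\ge\sqrt d/2)\ge1/3$. Hence
$$\mu\big(\operatorname{dist}(\cdot,K)\ge s\sqrt d/4\big)\ge\varepsilon/3.$$
By (2), $D_{a,b}(\mu)\ge cs\sqrt d\,\varepsilon^{1/r}\ge c\sqrt{rd}$. Thus $\Lambda_d(a,b)\ge c\sqrt{rd}/a$, and (8) follows from $\log(1+x)\le x$. ∎

## 4. Marginals imply convex Poincaré in the remaining cases

### 4.1 Covering by half-spaces

For a compact convex set $S$, let $\ell_u(x)=\langle u,x\rangle-\max_S\langle u,\cdot\rangle$.

Call a finite set $\mathcal V\subset\{1\le|u|\le2\}$ a *$(\delta,\omega)$-system* if the following holds. For every $R>0$, every nonempty compact convex $S\subset B(0,R)$ and every $h\ge\delta R$, there is $\mathcal I\subset\mathcal V$ such that
$$S_{6h}^c\subset\bigcup_{u\in\mathcal I}\{\ell_u>h\},\qquad\sum_{u\in\mathcal I}\mathbf 1_{\{0<\ell_u\le h\}}\le\omega .\tag{9}$$
In the plane, the overlap $\omega$ can be chosen independently of $\delta$. This is the source of the transition in Theorem 2.

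**Lemma 9.** *Let $0<\delta\le\frac12$. In $\mathbb R^d$, there is a $(\delta,\omega)$-system with $|\mathcal V|\le\omega=(3/\delta)^d$. In $\mathbb R^2$, there is a $(\delta,12)$-system with $|\mathcal V|\le12/\delta$.*

*Proof.* For the first assertion, take $\mathcal I=\mathcal V$ to be a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points. Let $\Delta=\operatorname{dist}(x,S)>6h$. Some unit vector $\nu$ has $\ell_\nu(x)=\Delta$. If $|u-\nu|\le\delta$, then
$$\ell_u(x)\ge\Delta-\delta(|x|+R)\ge\Delta-\delta(\Delta+2R)>h .$$

In the plane, parametrize each side of the square $[-1,1]^2$ by $u(s)$, with $s\in[-1,1]$ and unit speed. On each side, take a grid of mesh at most $\delta$ that includes the endpoints and has at most $3/\delta$ points. These four grids form $\mathcal V$.

Fix one side. The function $\psi(s)=\max_S\langle u(s),\cdot\rangle$ is convex and $R$-Lipschitz. Let $e(s,s')$ be the largest amount by which the chord of $\psi$ over $[s,s']$ exceeds $\psi$. Start from $s_0=-1$. Let $s_{i+1}$ be the first grid point after $s_i$ with $e(s_i,s_{i+1})\ge h$, or $1$ if there is none. Stop on reaching $1$. The selected points on the four sides form $\mathcal I$.

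We first check that $e(s_i,s_{i+1})\le3h$. Let $s^-$ be the grid point just before $s_{i+1}$, so that $e(s_i,s^-)<h$. On $[s^-,s_{i+1}]$, the chord over $[s_i,s_{i+1}]$ exceeds $\psi$ by at most $2R\delta\le2h$. On $[s_i,s^-]$, it therefore exceeds the shorter chord by at most $2h$. This proves the claim.

Now fix $x$. The function $g(s)=\ell_{u(s)}(x)$ is an affine function minus $\psi$. So it is concave, and its largest excess over its chord on $[s_i,s_{i+1}]$ is $e(s_i,s_{i+1})$.

If $\operatorname{dist}(x,S)>6h$, then $\max g>6h$ on some side. On that side, $g(s_i)>3h$ for some $i$. This proves the inclusion in (9).

By concavity, $\{0<g\le h\}$ is a union of at most two intervals. If one of them contains $[s_i,s_{i+1}]$, then $e(s_i,s_{i+1})<h$. This can only happen for the last pair of selected points. Hence $\{0<g\le h\}$ contains at most three selected points on each side. ∎

### 4.2 From half-spaces to convex functions

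**Proposition 10.** *Let $2a\le r<\infty$. Assume that $U_{a,b}(\mu_u,I)\le1$ for every unit vector $u$ and every closed half-line $I$ with $\mu_u(I)\ge\frac14$. Let $M\ge\max(1,\||X|\|_r)$, and let $\mathcal V$ be a $(1/(2M),\omega)$-system of cardinality $N$, with $\omega\ge1$. Then every closed convex $K$ with $\mu(K)\ge\frac12$ satisfies*
$$U_{a,b}(\mu,K)\le C\,\omega^{1/a}N^{2/r}.$$

*Proof.* **Step 1: a common weight.** We use a minimax argument, as in Maurey's factorization theorem [Ma]. Fix $u\in\mathcal V$, and let $Y=\langle u,X\rangle$ and $J=\{t:\mathbb P(Y\le t)\ge\frac14\}$.

For finitely many $t_j\in J$ and $\lambda_j\ge0$, the function $\big(\sum_j\lambda_j(y-t_j)_+^a\big)^{1/a}$ is convex in $y$. Its slope is at most $\big(\sum_j\lambda_j\mathbf 1_{y>t_j}\big)^{1/a}$. Since $|u|\le2$, the hypothesis gives
$$\sum_j\lambda_j\,\mathbb E(Y-t_j)_+^a\le2^a\Big\|\sum_j\lambda_j\mathbf 1_{Y>t_j}\Big\|_{b/a}.$$

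The exponents $b/a$ and $r/a$ are conjugate, and $\{W\ge0:\|W\|_{r/a}\le2^a\}$ is convex and weakly compact. By the minimax theorem and the finite intersection property, this set contains a function $W_u$ with
$$\mathbb E(Y-t)_+^a\le\mathbb E[W_u\mathbf 1_{Y>t}]\qquad\text{for all }t\in J .$$
Set $w=\max_{u\in\mathcal V}W_u^{1/a}$. Then $\mathbb Ew^r\le2^rN$.

**Step 2: one convex set.** Let $S\subset B(0,R)$ be compact and convex with $\mu(S)\ge\frac14$. Let $h\ge R/(2M)$ and $0<\varepsilon\le\frac12$. For $u\in\mathcal V$, Step 1 gives
$$h^a\mu(\ell_u>h)\le\mathbb E\big[w^a\mathbf 1_{\ell_u>0}\big]\le(\varepsilon h)^a\mu(\ell_u>0)+\mathbb E\big[w^a\mathbf 1_{w>\varepsilon h}\big].$$
Split $\{\ell_u>0\}$ at the level $h$, and absorb $\mu(\ell_u>h)$ into the left side. Then sum over $u\in\mathcal I$. The strips in (9) lie in $S^c$, so
$$\mu(S_{6h}^c)\le2\omega\varepsilon^a\mu(S^c)+2Nh^{-a}\,\mathbb E\big[w^a\mathbf 1_{w>\varepsilon h}\big].\tag{10}$$

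**Step 3: integration over levels.** Let $f\ge0$ be convex and Lipschitz, vanish on $K$, and satisfy $\|f\|_a=1$. Set
$$\varepsilon=\tfrac12(16\omega)^{-1/a},\qquad A=2N^{2/r}/\varepsilon .$$
For $\tau>0$, define
$$S^\tau=\{f\le\tau^{1/a}\}\cap B\big(0,M\max(4,\tau^{1/r})\big),\qquad h_\tau=A\max(1,\tau^{1/r}).$$
By Markov's inequality, $\mu(S^\tau)\ge\frac14$. Since $A\ge2$, estimate (10) applies to $S^\tau$ and $h_\tau$. We have
$$\int_0^\infty\mu\big((S^\tau)^c\big)\,d\tau\le\mathbb Ef^a+\mathbb E(|X|/M)^r\le2 .$$
Using $h_\tau\ge A\tau^{1/r}$ and $a/r\le\frac12$, we also have
$$\int_0^\infty h_\tau^{-a}\,\mathbb E\big[w^a\mathbf 1_{w>\varepsilon h_\tau}\big]\,d\tau\le2\varepsilon^a\,\mathbb E\Big(\frac w{\varepsilon A}\Big)^r\le\frac{2\varepsilon^a}N .$$
Integrating (10) therefore gives
$$\int_0^\infty\mu\big(\operatorname{dist}(\cdot,S^\tau)>6h_\tau\big)\,d\tau\le8\omega\varepsilon^a=2^{-a-1}.\tag{11}$$

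Put $\gamma=6A|\nabla f|$. Suppose that $f(x)>2\tau^{1/a}$ and $\operatorname{dist}(x,S^\tau)\le6h_\tau$. By (3), $\gamma(x)\ge\min(\tau^{1/a},\tau^{1/b})$, and hence $\tau\le\gamma(x)^a+\gamma(x)^b$. Together with (11), this yields
$$2^{-a}=\int_0^\infty\mu(f>2\tau^{1/a})\,d\tau\le\|\gamma\|_b^a+\|\gamma\|_b^b+2^{-a-1}.$$
It follows that $\|\gamma\|_b\ge1/8$. Thus $\|f\|_a=1\le48A\|\nabla f\|_b$, as required. ∎

### 4.3 Upper bounds in Theorem 2

Assume $D_{a,b}(\mu_u)\le1$ for all $u$, and first let $a<b$. Translate $\mu$ so that $\||X|\|_r=M_r$. Lemma 6 gives
$$D_{a,b}(\mu)\le C\sqrt{r(r+d)}/a.\tag{12}$$

**The plane.** If $r\le2a$, estimate (12) suffices. Otherwise, by (2), the law of $X/5$ satisfies the hypotheses of Proposition 10 with $M=Cr$. Lemma 9 provides $\omega=12$ and $N\le Cr$, so $N^{2/r}\le C$. Hence $U_{a,b}(\mu,K)\le C$ whenever $\mu(K)\ge\frac12$. Since $M_a\le C$, Lemma 6 gives $D_{a,b}(\mu)\le C$.

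Now suppose that $D_{a,a}(\mu_u)\le1$ for all $u$. Then $D_{a,b}(\mu_u)\le1$, and so $D_{a,b}(\mu)\le C$, for every $b>a$. For a Lipschitz test function, we may let $b\downarrow a$. This gives $D_{a,a}(\mu)\le C$.

**Dimension $d\ge3$.** There is nothing to prove when $a=b$. If $r\le\max(2a,3d)$, then (12) is at most $C\Phi$. Otherwise, define $a_1$ and $b_1$ by
$$a_1=\max\{a,\ d\log(r/d)\},\qquad\frac1{a_1}-\frac1{b_1}=\frac1r.$$
Then $d\le a_1\le r/2$ and $b_1<\infty$.

By (2) and Lemma 5, every closed half-line $I$ with $\mu_u(I)\ge\frac14$ satisfies
$$U_{a_1,b_1}(\mu_u,I)\le5(1+a_1/b)\le10a_1/a.$$
So Proposition 10 applies, with exponents $(a_1,b_1)$, to the law of $aX/(10a_1)$. By Lemma 6, we may take $M=Cr/d$. Lemma 9 then provides $N\le\omega\le(Cr/d)^d$. By the choice of $a_1$,
$$\omega^{1/a_1}N^{2/r}\le\omega^{2/a_1}\le C .$$

Undo the scaling and apply Lemma 5 once more. Whenever $\mu(K)\ge\frac12$,
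$$U_{a,b}(\mu,K)\le2\,U_{a_1,b_1}(\mu,K)\le Ca_1/a.$$
Also $M_a\le C\sqrt{1+d/a}\le Ca_1/a$. Since $a_1/a\le2\Phi$, Lemma 6 completes the proof of Theorem 2. ∎

**Proof of Corollary 3.** Applying (2) to half-planes gives $h(\mu)\le5D_{2,2}(\mu)$.

Conversely, let $h>h(\mu)$, and let $S$ be a closed interval with $\mu_u(S)\ge\frac12$. Summing a geometric series on each side of $S$ gives
$$\int\operatorname{dist}(\cdot,S)\,d\mu_u\le2h\,\mu_u(S^c).$$
By Lemma 5, $U_{2,2}(\mu_u,S)\le6h$ for every such $S$. Taking the two half-lines at a median shows that $\mu_u$ has $M_2\le12h$. Lemma 6 then gives $D_{2,2}(\mu_u)\le Ch$, and Theorem 2 concludes the proof. ∎

## 5. Conclusion

For $1\le q'\le p'<\infty$, the convex inequalities of [LT] reduce to the line in dimension two, with a universal loss. In dimension three and higher, they reduce to the line exactly when $q'<p'$, and Theorem 2 gives the order of the loss uniformly in the dimension and the exponents. When $q'=p'$ and $d\ge3$, even all proper projections taken together do not suffice. We have not treated the range $q'>p'$, nor tried to optimize the universal constants.

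## References

[AS] R. Adamczak and M. Strzelecki, *On the convex Poincaré inequality and weak transportation inequalities*, Bernoulli 25 (2019). Numbering refers to arXiv:1703.01765.

[BG] S. G. Bobkov and F. Götze, *Discrete isoperimetric and Poincaré-type inequalities*, Probab. Theory Related Fields 114 (1999).

[FMNW] N. Feldheim, A. Marsiglietti, P. Nayar and J. Wang, *A note on the convex infimum convolution inequality*, Bernoulli 24 (2018).

[GRS] N. Gozlan, C. Roberto and P.-M. Samson, *From dimension free concentration to the Poincaré inequality*, Calc. Var. Partial Differential Equations 52 (2015).

[GRSST] N. Gozlan, C. Roberto, P.-M. Samson, Y. Shu and P. Tetali, *Characterization of a class of weak transport-entropy inequalities on the line*, Ann. Inst. Henri Poincaré Probab. Stat. 54 (2018).

[Gu] O. Guéant, *Convex order beyond dimension one: projection tests, counterexamples and Gaussian mixtures*, arXiv:2610.07404.

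[LT] T. Le Gouic and M. Tournus, *Generalized and convex Poincaré inequalities via transport-divergence inequalities*, arXiv preprint, November 2026.

[Ma] B. Maurey, *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque 11 (1974).

[Mi] E. Milman, *On the role of convexity in isoperimetry, spectral gap and concentration*, Invent. Math. 177 (2009).

[Pi] I. Pinelis, *Does the convex order between the distributions of linear functionals imply the convex order between the probability distributions over $\mathbb R^d$?*, arXiv:2510.04269.
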